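# Continuous-time q-learning for mean-field control with common noise: a counterexample to convergence and a sharp threshold for local stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Wei, Yu and Zhou proposed two q-learning algorithms for mean-field control (MFC) with controlled common noise, both driven by randomly drawn test policies, and left their convergence open. We construct a finite-horizon linear quadratic (LQ) problem, exactly parameterized and free of discretization bias, on which both algorithms almost surely fail to converge to the true parameters, for almost every initialization. This holds for power-law learning rates and convergent windows of test policies, under explicit non-degeneracy conditions. The windows may be arbitrarily close to the current policy. The cause is a parameter created by the controlled common noise, which enters the integrated q-function but not the policy.

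For smooth, non-degenerate, exactly parameterized models, we show that the mean dynamics of the optimal q-learning algorithm are locally stable for small test perturbations if a kurtosis-type index of their law exceeds $(1+\|P\|)/2$, where $P$ is the temporal difference projection. This constant is sharp. Among compactly supported non-degenerate laws, every centered law works when the common noise is uncontrolled and the parameterization is affine in the policy, while no law works for all LQ problems when it is controlled. Centering one test function restores local stability for small perturbations.

## 1 Introduction

In continuous-time q-learning (Jia and Zhou, 2023), an agent learns the value function and the q-function from a martingale condition, and her own randomized actions supply the exploration. A social planner in an MFC problem has no such source of exploration, because individual randomization averages out in the population. Wei and Yu (2025) therefore let the planner run *test policies*, different from the current policy, to learn an integrated q-function (Iq-function). Wei et al. (2024) turned this into a temporal difference (TD) method by averaging the martingale orthogonality condition over test policies.

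Ren et al. (2026a,b) extended the approach to controlled common noise. There the Iq-function is quadratic in the policy, and the optimal policy is a two-layer fixed point. Ren et al. (2026b) give an optimal q-learning algorithm and an Actor-Critic algorithm. They control the effect of the time grid on the orthogonality condition, prove convergence of the inner Actor iterations in an infinite-horizon LQ model, and observe convergence in two exactly parameterized examples. They leave the convergence analysis of the full procedure, including the LQ case, for future work. This paper asks how far such an analysis can go.

It is classical that off-policy TD can diverge (Baird, 1995; Tsitsiklis and Van Roy, 1997). Recent counterexamples concern linear Q-learning (Mehta and Meyn, 2026) and differential TD (Antrobius and Zhang, 2026). The standard remedy for linear TD is to sample close to the target policy: the on-policy mean matrix is stable, hence so is every nearby matrix. This argument is unavailable in MFC, where the on-policy matrix vanishes on all parameters of the Iq-function. We show that its conclusion is also false. Close to the current policy, stability depends on the shape of the law of the test policies, and shrinking that law does not remove an instability.

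Our contributions are as follows.

(i) We find the sharp condition for local stability of the mean dynamics under small test perturbations, in smooth, non-degenerate, exactly parameterized models (Theorem 3.4). With uncontrolled common noise and an affine parameterization, centered perturbations suffice. With controlled common noise, every admissible perturbation law is unstable on some LQ problem, at every scale and for all constant learning rates. A model-free change of one test function restores local stability at small scales.

(ii) We exhibit a single LQ problem with constant coefficients on which the two stochastic algorithms almost surely fail to converge to the true parameters, for almost every initialization (Theorem 4.2). Each parameter may have its own power-law learning rate, with exponent in $(0,1)$. The numbers of test policies and of inner iterations are arbitrary. The windows of test policies may converge to any interval, or shrink polynomially to a point, subject to the conditions stated there. Unless they shrink onto the current policy, the optimal q-learning algorithm also fails to learn the optimal policy.

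(iii) In the LQ benchmark of Ren et al. (2026b), with their parameterization and a fixed small window $[0,q]$, the mean dynamics are unstable at the true parameter for an open set of learning rates (Proposition 5.1).

Several tools are borrowed. The view of TD as an oblique projection is from Scherrer (2010), and the numerical range of such projections is known (Simoncini and Szyld, 2010). Centering a test function is the partialling-out device of Robinson (1988). Non-convergence of stochastic approximation to saddles goes back to Pemantle (1990) and Brandière and Duflo (1996). Our step sizes live on several time scales and need not be square summable, so we give a direct proof. It combines pathwise averaging (see Benaïm, 1999) with a null stable set argument as in Lee et al. (2016).

Section 2 recalls the model and the algorithms. Section 3 proves the stability threshold, Section 4 proves almost sure non-convergence, and Section 5 treats the benchmark.

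**Notations.** We write $\bar\mu$ for the mean of $\mu\in\mathcal P_2(\mathbb R^d)$ and $\|\mu\|_2^2$ for its second moment. For a policy $h$, the mean and variance of the action under $\mu(dx)h(a|x)da$ are $\bar h$ and $\mathrm{Var}(h)$. Gaussian and uniform laws are denoted by $\mathcal N$ and $\mathcal U$, with $\mathcal U([p,p])=\delta_p$.

## 2 Setup and Preparations

### 2.1 Exploratory MFC and the Iq-function

The representative agent follows
$$dX_t=b(t,X_t,\mu_t,a_t)dt+\sigma(t,X_t,\mu_t,a_t)dW_t+\sigma_o(t,X_t,\mu_t,a_t)dB_t,\qquad t\in[0,T],$$
where $\mu_t$ is the conditional law of $X_t$ given the common noise $B$. Actions are drawn from a policy $h(a|t,x,\mu)$ on a time grid. As the mesh tends to zero, one obtains the relaxed flow $\mu^h_t$, with generator $\mathcal T^h$ (Ren et al., 2026a).

The planner receives the population averages $\hat r_h$ and $\hat g$ of a running reward $r$ and a terminal reward $g$. She also receives $\gamma>0$ times the average entropy $\mathcal E(t,\mu,h)$, and discounts at rate $\beta\ge0$. Let $J^*$ be her optimal value and put $\mathcal L^h=\partial_t-\beta+\mathcal T^h$. The unregularized and regularized optimal Iq-functions are
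$$q^{0,*}(t,\mu,h)=\mathcal L^hJ^*(t,\mu)+\hat r_h(t,\mu),\qquad q^{\gamma,*}=q^{0,*}+\gamma\mathcal E .$$
With $\sigma_{o,h}=\int\sigma_o\,h\,da$, the function $q^{0,*}$ is affine in $h$ except for the term
$$\frac12\iint \mathrm{Tr}\big(\sigma_{o,h}(t,x,\mu)\sigma_{o,h}(t,x',\mu)^\top\partial^2_\mu J^*(t,\mu)(x,x')\big)\mu(dx)\mu(dx').\tag{2.1}$$
This term does not depend on $h$ when the common noise is uncontrolled.

We call $(J^\theta,q^{0,\psi},\boldsymbol\pi^\psi)$ an *exact parameterization* if it contains the optimal triple at some $(\theta^*,\psi^*)$ and has the following properties. First, $J^\theta(T,\cdot)=\hat g$. Second, $q^{0,\psi}$ is a polynomial of degree at most two in $h$. Third, the two-layer fixed point condition holds for every $\psi$:
$$q^{\gamma,\psi}(t,\mu,\boldsymbol\pi^\psi)=0,\qquad \boldsymbol\pi^\psi(a|t,x,\mu)\propto\exp\Big\{\frac1\gamma\frac{\delta q^{0,\psi}}{\delta h}(t,\mu,\boldsymbol\pi^\psi)(x,a)\Big\}.\tag{2.2}$$

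**Lemma 2.1.** *Let $Q^\psi$ be the homogeneous quadratic part of $q^{0,\psi}$. Whenever the terms are finite,*
$$q^{\gamma,\psi}(t,\mu,h)=-\gamma\int \mathrm{KL}\big(h(\cdot|x)\,\|\,\boldsymbol\pi^\psi(\cdot|x)\big)\mu(dx)+Q^\psi(h-\boldsymbol\pi^\psi).$$

*Proof.* Expand $q^{0,\psi}$ around $\boldsymbol\pi^\psi$. By (2.2), the constant term is $\gamma\iint\boldsymbol\pi^\psi\log\boldsymbol\pi^\psi\,da\,d\mu$ and the linear term is $\gamma\iint(h-\boldsymbol\pi^\psi)\log\boldsymbol\pi^\psi\,da\,d\mu$. Add $\gamma\mathcal E(t,\mu,h)$. ∎

If $q^{0,\psi}$ is affine in $h$, the policy therefore determines the Iq-function. With controlled common noise, a parameter can change $Q^\psi$ and leave $\boldsymbol\pi^\psi$ fixed. We call it a *curvature parameter*. The LQ example of Ren et al. (2026b, Section 6.1) has one, since its policy depends on $\psi_4,\psi_5$ only through their ratio.

### 2.2 The two algorithms

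Let $\{h^\phi\}$ be a family of policies, and put $t_k=k\Delta t$ with $\Delta t=T/K$. In episode $n$, the planner runs $M$ test policies $h=h^{\tilde\phi}$. Here $\tilde\phi=\phi\cdot U$ coordinatewise, $\phi$ is the current policy parameter, and the coordinates of $U$ are uniform on a *window* $[p(n),q(n)]$. Along each run she computes
$$G_k=J^\theta(t_{k+1},\mu_{t_{k+1}})-J^\theta(t_k,\mu_{t_k})+\big(\hat r_h-\beta J^\theta-q^{0,\psi}(\cdot,h)\big)(t_k,\mu_{t_k})\,\Delta t .$$
With "avg" denoting the average over the $M$ runs, the update is
$$\theta\leftarrow\theta+\alpha_\theta\,\mathrm{avg}\sum_{k=0}^{K-1}e^{-\beta t_k}\nabla_\theta J^\theta\,G_k,\qquad \psi\leftarrow\psi+\alpha_\psi\,\mathrm{avg}\sum_{k=0}^{K-1}e^{-\beta t_k}\nabla_\psi q^{0,\psi}\,G_k.\tag{2.3}$$
The test functions $\nabla_\theta J^\theta$ and $\nabla_\psi q^{0,\psi}$ are evaluated at $(t_k,\mu_{t_k},h)$.

In **Algorithm 1** of Ren et al. (2026b), the optimal q-learning algorithm, $h^\phi=\boldsymbol\pi^\psi$. In **Algorithm 2**, the Actor-Critic algorithm, $\phi$ is a separate parameter. After (2.3), it takes $L$ gradient ascent steps on the time integral of $q^{\gamma,\psi}(\cdot,h^\phi)$. As in their LQ experiment, we give the additional consistency loss weight zero, since (2.2) is built into the parameterization.

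## 3 Local Stability of the Mean Dynamics

### 3.1 Linearization

We consider Algorithm 1. Write $\psi=(\phi,\vartheta)$, where $\boldsymbol\pi^\psi=h^\phi$, $\phi\in\mathbb R^m$, and $\vartheta$ collects the curvature parameters. The parameterization has *type 1* if $\vartheta$ is absent and *type 2* otherwise.

We allow test parameters of the form
$$\tilde\phi=\phi+\rho\,\Sigma(\phi)\xi,\qquad \xi\sim\nu,$$
where $\rho>0$, $\Sigma$ is continuous and $\Sigma(\phi^*)=I$. This includes the multiplicative rule when no coordinate of $\phi^*$ vanishes. The law $\nu$ is *admissible* if it has compact support and no nonzero polynomial of degree at most two vanishes on that support.

In the relaxed formulation, the mean of the update direction in (2.3) is
$$F(\theta,\psi)=\int\mathbb E\int_0^Te^{-\beta t}\binom{\nabla_\theta J^\theta}{\nabla_\psi q^{0,\psi}}\big(\mathcal L^hJ^\theta+\hat r_h-q^{0,\psi}\big)\,dt\,\nu(d\xi),\tag{3.1}$$
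evaluated at $(t,\mu_t^h,h)$ with $h=h^{\tilde\phi}$.

A *learning rate* is a matrix $\alpha=\mathrm{diag}(\alpha_\theta,\alpha_\psi)$ with symmetric positive definite blocks. The true parameter $z^*=(\theta^*,\psi^*)$ is *stable* if all eigenvalues of $\alpha DF(z^*)$ have negative real part. It is *unstable* if one has positive real part. Statements that hold for all $\alpha$ are unaffected by smooth changes of coordinates in $\theta$ or in $\psi$.

**Assumption 3.1.** The parameterization is exact, and the following hold locally uniformly in the parameters.

(i) The functions $J^\theta$, $\mathcal L^{h^{\tilde\phi}}J^\theta$ and $q^{\gamma,\psi}(\cdot,h^{\tilde\phi})$ are $C^4$ in $(\theta,\psi,\tilde\phi)$. They and these derivatives are jointly continuous, with polynomial growth in $\|\mu\|_2$. Moreover, $\nabla_\theta$ commutes with $\mathcal L^h$, and $Q^\psi(h^{\tilde\phi}-h^\phi)=O(|\tilde\phi-\phi|^2)$.

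(ii) The measure $\mu_t^{h^{\tilde\phi}}\in\mathcal P_2(\mathbb R^d)$ is continuous in probability in $\tilde\phi$, and every moment of $\|\mu_t^{h^{\tilde\phi}}\|_2$ is bounded in $t$.

At $z^*$, put
$$\eta=\nabla_\theta J^\theta,\qquad f=-\mathcal L^h\eta,\qquad\zeta=\nabla_\psi q^{0,\psi}.$$
For vector functions $u,v$, let $\langle u,v\rangle_\rho=\int\mathbb E\int_0^Te^{-\beta t}uv^\top dt\,d\nu$, computed along $h=h^{\phi^*+\rho\xi}$. We omit the subscript when $\rho=0$, in which case the flow is the optimal one.

**Lemma 3.2.** *Under Assumption 3.1, $DF(z^*)=-\mathcal J_\rho$, where*
$$\mathcal J_\rho=\begin{pmatrix}\langle\eta,f\rangle_\rho&\langle\eta,\zeta\rangle_\rho\\ \langle\zeta,f\rangle_\rho&\langle\zeta,\zeta\rangle_\rho\end{pmatrix}.\tag{3.2}$$
*Moreover, there are $\zeta_1(t,\mu,\xi)$, linear in $\xi$, and $\zeta_2(t,\mu,\xi)$, homogeneous quadratic in $\xi$, such that*
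$$\zeta=\big(\rho\,\zeta_1+O(\rho^2),\ \rho^2\zeta_2+O(\rho^3)\big).\tag{3.3}$$
*The remainders have polynomial growth in $\|\mu\|_2$.*

*Proof.* The last factor in (3.1) vanishes at $z^*$ for every $(t,\mu,h)$. Expanding this factor alone gives $F(z)=\mathsf M(z)(z-z^*)$. The matrix $\mathsf M$ is continuous by uniform integrability, and $\mathsf M(z^*)=-\mathcal J_\rho$. This proves (3.2).

By Lemma 2.1, the smooth function $q^{\gamma,\psi}(t,\mu,h^{\tilde\phi})$ vanishes at $\tilde\phi=\phi$ and is bounded above by $O(|\tilde\phi-\phi|^2)$. Its gradient in $\tilde\phi$ therefore vanishes there. It follows that it equals $-\frac12y^\top C(t,\mu,\psi,y)y$, where $y=\tilde\phi-\phi$ and $C$ is symmetric and $C^2$ in $(\psi,y)$. Differentiating in $\psi$ at fixed $\tilde\phi$ gives (3.3), with $\zeta_1=C\xi$ and $\zeta_2=-\frac12\xi^\top(\nabla_\vartheta C)\xi$ evaluated at $(\psi^*,0)$. ∎

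**Assumption 3.3.** The matrix $A=\langle\eta,f\rangle$ has positive definite symmetric part. The components of $\zeta_0=(\zeta_1,\zeta_2)$ are linearly independent for $\langle\cdot,\cdot\rangle$.

The first condition is the usual non-degeneracy of on-policy TD. Indeed, applying Itô's formula to $e^{-\beta t}\eta\eta^\top$ shows that $A+A^\top$ is positive semidefinite. The second condition excludes redundant parameters.

On square integrable functions of $(t,\mu_t)$ along the optimal flow, define the *TD projection*
$$Pw=f^\top A^{-1}\langle\eta,w\rangle .$$
It projects onto the span of $f$ along the orthogonal complement of the span of $\eta$, so $\|P\|\ge1$. For $k=1,2$, define
$$\kappa_k(\nu)=\inf\Big\{\frac{\int \wp^2d\nu}{(\int \wp\,d\nu)^2}:\ \wp\text{ a polynomial of degree}\le k,\ \wp(0)=0,\ \textstyle\int\wp\,d\nu\neq0\Big\},$$
with $\inf\emptyset=\infty$. For a symmetric law on $\mathbb R$, $\kappa_2$ is the kurtosis.

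### 3.2 The sharp threshold

**Theorem 3.4.** *Let $\nu$ be admissible and $k\in\{1,2\}$.*

*(i) Let a parameterization of type $k$ satisfy Assumptions 3.1 and 3.3. If*
$$\kappa_k(\nu)>\frac{1+\|P\|}{2},$$
*then, for each learning rate, $z^*$ is stable for all sufficiently small $\rho$.*

*(ii) Suppose $\kappa_k(\nu)<(1+N)/2$. There is an LQ-MFC problem with time-dependent coefficients, and a parameterization of type $k$ satisfying both assumptions with $\|P\|=N$, for which $z^*$ is unstable for every $\rho>0$ and every learning rate.*

*(iii) Under both assumptions, replace the test function for $\psi$ by*
$$\nabla_\psi q^{0,\psi}(t,\mu,h^{\tilde\phi})-\int\nabla_\psi q^{0,\psi}\big(t,\mu,h^{\phi+\rho\Sigma(\phi)\xi'}\big)\nu(d\xi').\tag{3.4}$$
*Then, for each learning rate, $z^*$ is stable for all sufficiently small $\rho$, with no condition on $\kappa_k(\nu)$.*

*Proof.* (i) We first recall why, with $N=\|P\|$,
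$$\langle w,Pw\rangle\le\tfrac{1+N}2\|w\|^2 .\tag{3.5}$$
Write $w=w_1+w_2$ with $w_1=Pw$. Since $\|w_1\|\le N\|w_1+sw_2\|$ for all real $s$, we have $|\langle w_1,w_2\rangle|\le\sqrt{1-N^{-2}}\|w_1\|\|w_2\|$. Hence
$$(1+N)\|w\|^2-2\langle w,Pw\rangle\ge\big(\sqrt{N-1}\|w_1\|-\sqrt{N+1}\|w_2\|\big)^2\ge0 .$$

Put $D_\rho=\mathrm{diag}(\rho I,\rho^2I)$. By Lemma 3.2 and uniform integrability,
$$\mathcal J_\rho=\begin{pmatrix}A_\rho&B_\rho D_\rho\\ D_\rho C_\rho&D_\rho G_\rho D_\rho\end{pmatrix},\qquad (A_\rho,B_\rho,C_\rho,G_\rho)\to\big(A,\langle\eta,\zeta_0\rangle,\langle\zeta_0,f\rangle,\langle\zeta_0,\zeta_0\rangle\big)$$
as $\rho\to0$. Let $S$ be the limit of $G_\rho-C_\rho A_\rho^{-1}B_\rho$.

For real $v\ne0$, put $Z=v\cdot\zeta_0$ and $\bar Z=\int Z\,d\nu$. At $\rho=0$, the flow, $\eta$ and $f$ do not depend on $\xi$. Also, $Z$ is a polynomial in $\xi$ of degree at most $k$ that vanishes at $0$. Thus (3.5) gives
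$$v^\top Sv=\|Z\|^2-\langle\bar Z,P\bar Z\rangle\ge\Big(1-\frac{1+N}{2\kappa_k(\nu)}\Big)\|Z\|^2>0 .$$

Suppose that, along a sequence $\rho\to0$, the matrix $\alpha\mathcal J_\rho$ has an eigenvector $(x,y)$ whose eigenvalue $\lambda$ satisfies $\mathrm{Re}\,\lambda\le0$. We have $\alpha\mathcal J_\rho\to\mathrm{diag}(\alpha_\theta A,0)$, and the eigenvalues of $\alpha_\theta A$ have positive real part. Hence $\lambda\to0$.

With $v=D_\rho y$, the first block row gives $x=-(A_\rho-\lambda\alpha_\theta^{-1})^{-1}B_\rho v$, so $v\neq0$. The second block row then gives
$$v^*(S+o(1))v=\lambda\,y^*\alpha_\psi^{-1}y .$$
The left side has positive real part for small $\rho$, a contradiction.

(ii) Since $\kappa_k\ge1$, we have $N>1$. Choose $\wp(\xi)=l\cdot\xi+\xi^\top Q\xi$, with $Q$ symmetric, such that
$$\textstyle\int\wp^2d\nu<\frac{1+N}2\big(\int\wp\,d\nu\big)^2.$$
Here $Q=0$ if $k=1$. If $k=2$, a small perturbation lets us assume $Q\ne0$.

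Take $T=1$, $\beta=0$, $f(t)=e^{\lambda t}$ and $\eta(t)=\int_t^1f$. The ratio $\|\eta\|\|f\|/\langle\eta,f\rangle$ is continuous in $\lambda$. It tends to $1$ as $\lambda\to-\infty$ and is equivalent to $\sqrt{2\lambda}$ as $\lambda\to\infty$. Fix $\lambda$ so that it equals $N$, and set $w=\eta/\|\eta\|+f/\|f\|>0$. Then
$$\frac{\langle\eta,w\rangle\langle w,f\rangle}{\langle\eta,f\rangle}=\frac{1+N}2\|w\|^2.\tag{3.6}$$

For $k=2$, consider a scalar state, actions in $\mathbb R^m$, an $m$-dimensional $B$, and
$$dX_t=dW_t+\sqrt{w(t)}\,(a_t-u)^\top(I+\vartheta Q)^{1/2}dB_t,\qquad r=bf(t)-w(t)|a-u|^2,\qquad g=-\bar\mu^2.$$
The unknowns are $(b,u,\vartheta)$, and the true $\vartheta$ is $0$. Put $c(t)=\frac{\gamma m}2\log(\pi\gamma/w(t))$. The exact parameterization is
$$J^\theta=-\bar\mu^2+\theta\eta(t)+\int_t^1c,\qquad h^\phi=\mathcal N\Big(\phi,\frac{\gamma}{2w(t)}I\Big),$$
$$q^{0,\psi}=-w(t)\iint|a-\phi|^2h\,da\,d\mu-w(t)(\bar h-\phi)^\top(I+\vartheta Q)(\bar h-\phi)-c(t).$$
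Indeed, (2.2) holds, and $\mathcal L^hJ^\theta+\hat r_h=q^{0,\psi}$ at the true values. Lemma 2.1 gives $q^{\gamma,\psi^*}\le0$, so optimality follows from Itô's formula.

Both assumptions hold, $\|P\|=N$, and $\zeta=w(t)\chi(\xi)$ with $\chi=(4\rho\xi,-\rho^2\xi^\top Q\xi)$. For $k=1$, delete the $dB$ term and the second term of $q^{0,\psi}$, so that $\chi=2\rho\xi$. In both cases $\wp=v\cdot\chi$ for some $v$, and
$$\mathcal J_\rho=\begin{pmatrix}\langle\eta,f\rangle&\langle\eta,w\rangle\int\chi^\top d\nu\\ \langle w,f\rangle\int\chi\,d\nu&\|w\|^2\int\chi\chi^\top d\nu\end{pmatrix}.$$

Multiplying the first row by $\langle w,f\rangle/\langle\eta,w\rangle>0$ gives a symmetric matrix $H$. By (3.6), the quadratic form of its Schur complement at $v$ is
$$\|w\|^2\Big(\int\wp^2d\nu-\frac{1+N}2\Big(\int\wp\,d\nu\Big)^2\Big)<0.$$
So $H$ has a negative eigenvalue. Finally, $\alpha\mathcal J_\rho=\alpha'H$ with $\alpha'$ symmetric positive definite. This matrix is similar to $\alpha'^{1/2}H\alpha'^{1/2}$, which also has a negative eigenvalue.

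(iii) Repeat the proof of (i), with $\bar\zeta_0=\int\zeta_0d\nu$. Now $C_\rho\to\langle\zeta_0-\bar\zeta_0,f\rangle=0$ and $G_\rho\to\langle\zeta_0-\bar\zeta_0,\zeta_0\rangle$. Hence $v^\top Sv=\|Z-\bar Z\|^2$. If this vanishes, admissibility makes $Z$ constant in $\xi$, hence zero, and Assumption 3.3 gives $v=0$. The eigenvalue argument is unchanged. ∎

A centered law has $\kappa_1=\infty$. On the other hand, the choice $\wp=|\xi|^2$ shows that $\kappa_2$ is always finite. This gives the following dichotomy.

**Corollary 3.5.** *Let $\nu$ be admissible.*

*(i) Suppose that the common noise is uncontrolled, $q^{0,\psi}$ is affine in $h$, and Assumptions 3.1 and 3.3 hold. If $\nu$ is centered, then, for each learning rate, $z^*$ is stable for small $\rho$.*

*(ii) There is an exactly parameterized LQ problem with controlled common noise for which $z^*$ is unstable for every $\rho$ and every learning rate.*

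**Remark 3.6.** For the uniform law on $[-1,1]^m$, symmetry shows that $|\xi|^2$ is extremal. Hence $\kappa_2=1+\frac4{5m}$, and the sharp condition reads $\|P\|<1+\frac8{5m}$. The margin vanishes as the number of policy parameters grows.

Running the current policy with probability $1-\varepsilon$ divides $\kappa_k$ by $\varepsilon$. The fraction of off-policy runs that is safe for all models with a given $\|P\|$ therefore has the sharp threshold $2\kappa_k(\nu)/(1+\|P\|)$. Using this rule requires a bound on $\|P\|$, whereas (3.4) can be computed from the parameterization alone.

## 4 Almost Sure Non-Convergence in an LQ-MFC Problem

### 4.1 The problem and the main result

Let $T=1$ and $\beta=0$. The state is two-dimensional with a centered initial law, the action is scalar, and
$$dX^1_t=b\,dt+dW^1_t,\qquad dX^2_t=dW_t^2+\sigma_o(a_t-u)\,dB_t,$$
$$r=-10x^1-(a-u)^2,\qquad g=6x^1-(\bar\mu^2)^2.$$
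Here $\bar\mu^i$ is the mean of the $i$-th coordinate. The constants $(b,u,\sigma_o)$ are unknown, and their true values are $(0,1,1)$.

Put $\eta(t)=6(1-t)-5(1-t)^2$ and $c_\gamma=\frac\gamma2\log(\pi\gamma)$. Define
$$J^\theta(t,\mu)=(10t-4)\bar\mu^1-(\bar\mu^2)^2+\theta\eta(t)+c_\gamma(1-t),$$
$$q^{0,\psi}(t,\mu,h)=-\mathrm{Var}(h)-\psi_2(\bar h-\psi_1)^2-c_\gamma,$$
and $h^\phi=\mathcal N(\phi,\gamma/2)$, $\boldsymbol\pi^\psi=h^{\psi_1}$.

Condition (2.2) holds for every $\psi$. At $(\theta,\psi_1,\psi_2)=(b,u,1+\sigma_o^2)$, we have $\mathcal L^hJ^\theta+\hat r_h=q^{0,\psi}$ and $q^{\gamma,\psi}\le0$. The parameterization is therefore exact, with true value $(0,1,2)$. The optimal Iq-function is concave in $h$, and the policy $h^\phi$ loses $2(\phi-1)^2$ against the optimal value.

Set $\eta_k=\eta(t_k)$ and
$$c_1=\sum_{k<K}\eta_k(\eta_k-\eta_{k+1}),\qquad c_2=\Delta t\sum_{k<K}\eta_k,\qquad\Gamma=c_2/c_1 .$$

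**Assumption 4.1.** The grid has $K\ge50$ steps, and $M,L\ge1$ and $\gamma>0$ are arbitrary. All runs use independent multipliers and common noises. The learning rates of $\theta,\psi_1,\psi_2$ in episode $n$ are $a_in^{-\tau_i}$, $i=0,1,2$, with $a_i\in(0,1]$ and $\tau_i\in(0,1)$. The $l$-th inner Actor step has rate $a_{3,l}n^{-\tau_3}$, with $a_{3,l}>0$ and $\tau_3\in(0,1)$.

We say that the windows satisfy **(W)** if the following three conditions hold. Below, $m_j=\mathbb E(U-1)^j$ for $U\sim\mathcal U([p,q])$.

- $(p(n),q(n))\to(p,q)\ne(1,1)$, and $q(n)-p(n)\ge n^{-C_0}$ for some $C_0>0$ and all large $n$.
- If $\tau_2>\max(\tau_0,\tau_1)$, then $m_2\ne\Gamma m_1^2$.
- If $\tau_0>\max(\tau_1,\tau_2)$, then $p<q$.

Every fixed window $[1-\rho,1+\rho]$ satisfies (W), for all exponents. So does the schedule $[0,n^{-0.225}]$ used by Ren et al. (2026b), whenever $\tau_0\le\max(\tau_1,\tau_2)$.

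**Theorem 4.2.** *Let Assumption 4.1 hold. There is $\varepsilon>0$, depending only on the hyperparameters, such that the following statements hold with probability one for Lebesgue-almost every initialization.*

*(i) Under (W), Algorithm 1 satisfies $\limsup_n|\psi_{1,n}-1|\ge\varepsilon$. In particular, the value of the learnt policy does not converge to the optimal value. If also $p+q=2$, then $\psi_{1,n}$ has no finite nonzero limit.*

*(ii) Under (W), Algorithm 2 satisfies $\limsup_n(|\psi_{1,n}-1|+|\phi_n-1|)\ge\varepsilon$.*

*(iii) Let the windows be $[1-\rho_n,1+\rho_n]$ with $\rho_n=\rho n^{-\tau}$, where $\rho,\tau>0$, $\tau_1+2\tau<1$ and $\tau_2+4\tau<1$. Then the iterates of Algorithm 1 do not converge to $(0,1,2)$.*

We begin by writing out the updates.

**Lemma 4.3.** *For a run with test parameter $\tilde\phi$, put*
$$y=\tilde\phi-\psi_1,\qquad y_*=\tilde\phi-1,\qquad D=\psi_2y^2-2y_*^2,\qquad R=D-\theta-y_*^2(B_1^2-1).$$
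*The sums in (2.3) for $\theta$, $\psi_1$ and $\psi_2$ are respectively*
$$-c_1\theta+c_2D-y_*^2\Xi,\qquad 2\psi_2yR,\qquad -y^2R,\tag{4.1}$$
*where $\Xi=\sum_k\eta_k(B_{t_{k+1}}^2-B_{t_k}^2-\Delta t)$. If $K\ge50$, then $0<c_1<1$ and $\Gamma>9/4$. For every window, $m_4\le\frac94m_2^2$.*

*Proof.* The sampled actions are independent of $B$, so $\bar\mu^1_t=0$ and $\bar\mu^2_t=y_*B_t$. Also $\hat r_h=-\gamma/2-y_*^2$. Therefore
$$G_k=\theta(\eta_{k+1}-\eta_k)+D\,\Delta t-y_*^2(B_{t_{k+1}}^2-B_{t_k}^2-\Delta t).$$
The test functions are $\eta_k$, $2\psi_2y$ and $-y^2$. Since $\eta_0=1$ and $\eta_K=0$, (4.1) follows.

Next, using $\int_0^1\eta'^2=28/3$,
$$\tfrac12\le c_1=\tfrac12+\tfrac12\sum_k(\eta_{k+1}-\eta_k)^2\le\tfrac12+\tfrac{14}3\Delta t,\qquad c_2=\tfrac43+\tfrac12\Delta t-\tfrac56\Delta t^2 .$$
For $\Delta t\le1/50$, this gives $c_1<1$ and $c_2-\frac94c_1\ge\frac5{24}-10\Delta t-\frac56\Delta t^2>0$.

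Finally, if $U-1$ is uniform on $[c-l,c+l]$, then $\frac94m_2^2-m_4=\frac1{20}(5c^2-l^2)^2$. ∎

At the true parameter, $D=\theta=0$ for every test policy. The mean update thus vanishes there on every grid, so there is no discretization bias.

**Remark 4.4.** Formula (4.1) shows the mechanism. For fixed $\psi$, the mean update drives $\theta$ to $\Gamma\,\mathbb ED$. The update of $\psi$ then sees the residual $D-\Gamma\,\mathbb ED$, from which the mean has been subtracted $\Gamma$ times. At $\psi_1=1$, the drift of $\psi_2$ becomes $(\Gamma m_2^2-m_4)(\psi_2-2)$, which is repelling. A symmetric window centers the test function $y$ of the policy parameter. No window centers the test function $y^2$ of the curvature parameter.

### 4.2 Saddles on several time scales

Let $\Lambda_n=\mathrm{diag}(a_in^{-\tau_i})$, with $a_i>0$ and $\tau_i\in(0,1)$. We call a symmetric matrix $H$ a *saddle matrix* for these rates if there is $\bar\tau$ such that:

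- its principal submatrix on $\{i:\tau_i<\bar\tau\}$ is positive definite or empty;
- its principal submatrix on $\{i:\tau_i\le\bar\tau\}$ has exactly one negative eigenvalue.

We use the same name for $\begin{pmatrix}H&0\\ *&c\end{pmatrix}$, where $H$ is such a matrix, $c>0$, and the additional coordinate has any exponent in $(0,1)$.

**Lemma 4.5.** *Let $H$ be a saddle matrix. There are numbers $\lambda_1<0\le\lambda_2,\lambda_3,\dots$ and exponents $\varrho_i$ taken among the $\tau_j$, with $\varrho_i=\varrho_1$ whenever $\lambda_i=0$, that have the following property. For each $\delta>0$ there are an invertible matrix $V$ and $\epsilon_0>0$ such that, for all large $n$ and all $d,e$ with $|e|\le\epsilon_0|d|$,*
$$\big|(V\Lambda_n(Hd+e))_i-\lambda_in^{-\varrho_i}(Vd)_i\big|\le\delta n^{-\varrho_i}|Vd|_\infty\quad\text{for all }i.\tag{4.2}$$
*A symmetric $2\times2$ matrix with positive diagonal and negative determinant is a saddle matrix for all rates, and then $\lambda_2>0$.*

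*Proof.* First let $H$ be symmetric. Group the indices with $\tau_i\le\bar\tau$ into blocks $1,\dots,l$ with exponents $\tau_{(1)}<\dots<\tau_{(l)}=\bar\tau$. Put the remaining indices in block $l+1$.

Eliminating the first $l-1$ blocks gives $H=\mathsf L\mathsf D\mathsf L^\top$, with $\mathsf L$ block unit lower triangular. The matrix $\mathsf D$ is block diagonal, except for entries linking blocks $l$ and $l+1$. Its blocks $\mathsf D_1,\dots,\mathsf D_{l-1}$ are positive definite, and $\mathsf D_l$ has exactly one negative eigenvalue.

Put $x=\mathsf L^\top d$, and let $\mathsf A_k$ be the diagonal matrix of the $a_i$ in block $k$. Block row $k$ of $\mathsf L^\top$ involves only block $k$ and blocks with larger exponents. Hence, for $k\le l$,
$$\big(\mathsf L^\top\Lambda_n(Hd+e)\big)_k=n^{-\tau_{(k)}}\Big[\mathsf A_k\mathsf D_kx_k+O\Big(\sum_{i<k}|x_i|+|x_{l+1}|\Big)+o(|d|)+O(|e|)\Big].$$
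Block $l+1$ of the same vector is $n^{-\bar\tau}[o(|d|)+O(|e|)]$. We assign to it $\lambda_i=0$ and $\varrho_i=\bar\tau$.

Each $\mathsf A_k\mathsf D_k$ is similar to $\mathsf A_k^{1/2}\mathsf D_k\mathsf A_k^{1/2}$. It is therefore diagonalizable, with real eigenvalues having the same signs as those of $\mathsf D_k$. These eigenvalues are the remaining $\lambda_i$, with $\varrho_i=\tau_{(k)}$.

Diagonalize each block $k\le l$ and multiply its coordinates by $\varsigma^k$. The terms linking different blocks become $O(\varsigma)|Vd|_\infty$. If there is an additional coordinate, multiply it by $\varsigma^{l+1}$. Its coupling to the others is then also $O(\varsigma)|Vd|_\infty$, and its $\lambda_i$ is positive. Choose $\varsigma$ small, then $\epsilon_0$ small and $n$ large, and relabel the coordinates.

For the last statement, take $\bar\tau$ to be the larger of the two exponents. There is then no block $l+1$, and the $\lambda_i$ have the signs of the eigenvalues of $H$. ∎

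Fix $\delta=\frac12\min\{|\lambda_i|:\lambda_i\ne0\}$. Consider a step $d'=d-\ell\Lambda_n(Hd+e)$ with $n$ large, $\ell>0$, $\ell|\Lambda_n|$ small and $|e|\le\epsilon_0|d|$. Put $v=Vd$ and $v'=Vd'$. By (4.2),
$$|v_i'|\le(1-\delta\ell n^{-\varrho_i})|v|_\infty\quad\text{if }\lambda_i>0,\tag{4.3}$$
and $|v_i'|\le(1+\delta\ell n^{-\varrho_1})|v|_\infty$ if $\lambda_i=0$. Together with (4.2) for $i=1$, this yields an invariant expanding cone:
$$|v_1|=|v|_\infty\quad\Longrightarrow\quad|v'_1|=|v'|_\infty\ge(1+\delta\ell n^{-\varrho_1})|v|_\infty .\tag{4.4}$$

Now consider a recursion
$$z_{n+1}=z_n+\Lambda_nF_n(z_n).\tag{4.5}$$
We assume that the $F_n$ are independent random polynomial maps of bounded degree, that each moment of their coefficients is bounded in $n$, and that $\mathbb EF_n\to F$ coefficientwise.

**Proposition 4.6.** *(a) Suppose that $-DF(z^*)$ is a saddle matrix and that, almost surely, no map $z\mapsto z+\Lambda_nF_n(z)$ has identically vanishing Jacobian determinant. Then there is $\delta_0>0$ such that $\limsup_n|z_n-z^*|\ge\delta_0$ almost surely, for almost every $z_1$.*

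*(b) Suppose that $z=(z',z'')$ with $z'\in\mathbb R^2$, and that the $z'$-components of each $F_n$ are affine in $z'$. There is an event of probability one on which the following holds. Let $z''_*$ be any point at which the $z'$-component of $F$ equals $-H'(z'-z'_*)$, where $H'$ is symmetric with positive diagonal and negative determinant. For each $\delta_1>0$ there is a deterministic $\epsilon_1>0$ such that*
$$\limsup_n|z''_n-z''_*|\le\epsilon_1\ \text{ and }\ (z_n')\text{ polynomially bounded}\quad\Longrightarrow\quad\limsup_n|z'_n-z'_*|\le\delta_1 .$$

*Proof.* We first remove the noise. Fix $0<\iota<\min_i\tau_i$, and put $n_1=1$, $\ell_j=\lceil n_j^\iota\rceil$ and $n_{j+1}=n_j+\ell_j$. Let $\|F_n\|$ be the sum of the absolute values of the coefficients.

Over the block $[n_j,n_{j+1})$, the centered average of any coefficient, or of $\|F_n\|$, has $2k$-th moment $O(\ell_j^{-k})$ for every $k$. By Borel–Cantelli, almost surely the block averages of $F_n$ converge to $F$, and those of $\|F_n\|$ are eventually below a deterministic constant. We work on this event.

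On it, the sum of $|\Lambda_n|\|F_n\|$ over block $j$ tends to zero, and $\Lambda_{n_j}^{-1}\Lambda_n\to I$ uniformly in the block. By the discrete Gronwall inequality, the maps $z_{n_j}\mapsto z_n$ within a block tend to the identity in $C^1_{\rm loc}$. Summing (4.5) and its derivative over the block gives
$$z_{n_{j+1}}=z_{n_j}+\ell_j\Lambda_{n_j}\hat F_j(z_{n_j}),\qquad\hat F_j\to F\ \text{ in }C^1_{\rm loc}.\tag{4.6}$$
Note also that $\sum_{i<j}\ell_in_i^{-\varrho}\ge\sum_{n<n_j}n^{-\varrho}$. So if (4.4) applies on all late blocks, it forces growth faster than any power of $n_j$.

(a) Let $H=-DF(z^*)$. Choose $\delta_0$ so that $|DF+H|\le\epsilon_0/2$ on the closed ball of radius $\delta_0$ around $z^*$. For large $j$, let $E_j$ be the closed set of starting points at time $n_j$ whose orbit under (4.6) stays in this ball.

The difference of two such orbits makes steps of the form considered in (4.4). If it starts as a nonzero multiple of $V^{-1}(1,0,\dots,0)^\top$, it is unbounded, which is impossible. So $E_j$ meets each line in that direction at most once, and it is Lebesgue null.

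A polynomial map whose Jacobian determinant is not identically zero is a local diffeomorphism off a null set. Preimages of null sets under such a map are therefore null. Hence the initial values whose orbits eventually stay in the ball form a null set. Fubini's theorem proves (a).

(b) Put $d_j=z'_{n_j}-z'_*$. The recursion for $z'$ is affine, so $z'$ moves by $o(1)(1+|d_j|)$ within block $j$. For large $n$, replacing $z''_n$ by $z''_*$ changes its coefficients by $O(\epsilon_1\|F_n\|)$. Hence
$$d_{j+1}=d_j-\ell_j\Lambda'_{n_j}(H'd_j+e_j),\qquad|e_j|\le(C\epsilon_1+o(1))(1+|d_j|),$$
where $\Lambda'$ is the $z'$-block of $\Lambda$ and $C$ is deterministic.

Apply Lemma 4.5 to $H'$, put $v_j=Vd_j$, and fix $\delta_2>0$. For $\epsilon_1$ small and $j$ large, (4.3) and (4.4) apply whenever $|v_j|_\infty\ge\delta_2$. If $|v_{j,1}|=|v_j|_\infty\ge\delta_2$ for one such $j$, then (4.4) applies forever and contradicts the polynomial bound. So eventually
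$$|v_{j,1}|<\max(\delta_2,|v_{j,2}|).$$

When $|v_{j,2}|\ge\delta_2$, (4.3) contracts it by the factor $1-\delta\ell_jn_j^{-\varrho_2}$, and the product of these factors is zero. When $|v_{j,2}|<\delta_2$, the next increment is $o(1)$. Thus $\limsup_j|v_j|_\infty\le\delta_2$. Taking $\delta_2$ small proves (b). ∎

### 4.3 Proof of Theorem 4.2

**Step 1: the iterates cannot stay near the true parameter.** Assume (W). In Algorithm 1, we have $\phi=\psi_1$ and $z=(\theta,\psi_1,\psi_2)$. In Algorithm 2, we append $\phi$, whose true value is $1$. The Actor's objective is $-\psi_2(\phi-\psi_1)^2$ along any flow, so the Actor step is
$$\phi\leftarrow\psi_1+(\phi-\psi_1)\prod_{l=1}^L(1-2a_{3,l}n^{-\tau_3}\psi_2).$$
By (4.1), both algorithms have the form (4.5). We absorb $c_2$ into the rate of $\theta$.

At the true $(\theta,\psi)$, the mean of (4.1) vanishes for each $\tilde\phi$. The dependence of $\tilde\phi$ on the iterate therefore does not contribute to $DF(z^*)$. For Algorithm 1,
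$$-DF(z^*)=H=\begin{pmatrix}1/\Gamma&4m_1&-m_2\\4m_1&16m_2&-4m_3\\-m_2&-4m_3&m_4\end{pmatrix},$$
with rows indexed by $0,1,2$. For Algorithm 2, we obtain $\begin{pmatrix}H&0\\ *&c\end{pmatrix}$ with $c=4\sum_la_{3,l}$.

The matrix $H$ has the following properties.

- Its diagonal is positive, since $(p,q)\ne(1,1)$.
- Its submatrix $H'$ on $\{0,2\}$ has determinant $m_4/\Gamma-m_2^2<0$, by Lemma 4.3.
- Its submatrix on $\{1,2\}$ is a Gram matrix, positive definite if $p<q$. In particular, $H$ has at most one negative eigenvalue.
- Its submatrix on $\{0,1\}$ has determinant $16(m_2/\Gamma-m_1^2)$.

Let $\bar\tau$ be the smallest exponent for which $H$ restricted to $\{i:\tau_i\le\bar\tau\}$ is not positive definite. By (W), this index set either contains $\{0,2\}$, or equals $\{0,1\}$ with negative determinant. So $H$ is a saddle matrix.

At $\psi_1=\psi_2=\phi=0$, we have $y=0$. There the Jacobian determinant of the update (2.3) is $1-c_1a_0n^{-\tau_0}>0$, and that of the Actor step is $1$. Proposition 4.6(a) therefore gives
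$$\limsup_n|z_n-z^*|\ge\delta_0\tag{4.7}$$
almost surely, for almost every initialization.

**Step 2: a bounded policy forces polynomial growth.** Fix $c>0$. Given the past, on $\{|\phi_n|\ge c\}$, the variables $y$ and $y_*$ of the first run have densities $O(n^{C_0})$. Both exceed $n^{-C_0-2}$ in modulus, except with probability $O(n^{-2})$.

Given everything except the common noise of that run, $\mathrm{avg}(yR)$ is a constant minus $yy_*^2B_1^2/M$. Moreover, $\sup_s\mathbb P(|B_1^2-s|\le\epsilon)=O(\sqrt\epsilon)$. By Borel–Cantelli, almost surely, for all large $n$ with $|\phi_n|\ge c$,
$$|\psi_{1,n+1}-\psi_{1,n}|\ge2a_1n^{-\tau_1-3C_0-10}\,|\psi_{2,n}| .$$

Suppose that $(\psi_{1,n},\phi_n)$ is bounded and $\liminf_n|\phi_n|>0$. Then $\psi_{2,n}$ is polynomially bounded. So is $\theta_n$, by (4.1), because $0<1-c_1a_0n^{-\tau_0}\le1$ and $\|F_n\|=O(n)$ almost surely.

**Step 3: proof of (i) and (ii).** The updates of $z'=(\theta,\psi_2)$ are affine in $z'$. Let $z''$ be $\psi_1$ in Algorithm 1 and $(\psi_1,\phi)$ in Algorithm 2. Suppose that $z_n''$ eventually stays within $\varepsilon$ of its true value, for a sufficiently small $\varepsilon\le\delta_0/4$. Step 2 and Proposition 4.6(b) give $\limsup_n|z_n'-(0,2)|\le\delta_0/4$. This contradicts (4.7), and proves (ii) and the first claim of (i).

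Now let $p+q=2$, and suppose that $\psi_{1,n}\to1+e$ in Algorithm 1, with $e\notin\{0,-1\}$. Put $s=(1+e)^2m_2>0$. We have $m_1=m_3=0$ and $m_4=\frac95m_2^2$. At $\psi_1=1+e$, the three components of $F$ are
$$-\theta/\Gamma+s(\psi_2-2)-2e^2,\qquad-8s\psi_2e,\qquad s\theta-\tfrac95s^2(\psi_2-2)+2se^2 .$$
By Step 2 and Proposition 4.6(b), $(\theta_n,\psi_{2,n})$ converges to the common zero of the first and third components. At that zero,
$$(\Gamma-\tfrac95)s(\psi_2-2)=2(\Gamma-1)e^2,$$
so $\psi_2>2$ and the second component is nonzero. By (4.6), the block increments of $\psi_1$ then have a divergent sum. This contradiction completes (i).

**Step 4: proof of (iii).** Put $e_n=\psi_{1,n}-1$ and
$$\tilde z_n=(\theta_n/\rho_n^2,\ e_n/\rho_n,\ \psi_{2,n}).$$
Write $U=1+\rho_n\xi$ with $\xi\sim\mathcal U([-1,1])$. Then $y=\rho_n(1+e_n)\xi$ and $y_*=y+e_n$.

Substitution in (4.1) shows that $\tilde z_n$ satisfies (4.5), with exponents $\tau_0$, $\tau_1+2\tau$ and $\tau_2+4\tau$. These are less than one, so the factors $\rho_n/\rho_{n+1}=1+O(1/n)$ do not affect the limit field. Its derivative at $(0,0,2)$ is $-H$, with $m_j=\mathbb E\xi^j$. As in Step 1, $\tilde z_n$ almost surely does not converge to $(0,0,2)$, for almost every initialization.

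It remains to show that $\tilde z_n\to(0,0,2)$ almost surely on $E=\{z_n\to(0,1,2)\}$. Write $x_n\preceq n^{-\omega}$ if, almost surely on $E$, $x_n=O(n^{-\omega+\epsilon})$ for every $\epsilon>0$. Put $w_n=\rho_n^2+e_n^2+|\theta_n|$, and suppose that $w_n\preceq n^{-\omega}$. This holds for $\omega=0$.

By (4.1),
$$e_{n+1}=\big(1-\tfrac83a_1n^{-\tau_1}\rho_n^2\,\psi_{2,n}\psi_{1,n}^2\big)e_n+a_1n^{-\tau_1}\Upsilon_{n+1}.$$
Here $\Upsilon$ is a martingale difference. On $\{|\psi_n|\le3\}$, its conditional $L^k$ norm is at most $C_k\rho_nw_n$. Multiply $\Upsilon_{n+1}$ by the indicator of $\{|\psi_n|\le3,\ w_n\le n^{-\omega+\epsilon}\}$. On $E$, this changes only finitely many terms.

Burkholder's inequality and Borel–Cantelli show that the maximal partial sum of the noise terms over $[n,n+n^{\tau_1+2\tau}]$ is $\preceq n^{-\omega-\tau_1/2}$. On $E$, the homogeneous part eventually contracts by a fixed factor over each such interval, and these intervals have length $o(n)$. Summation by parts therefore gives
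$$e_n\preceq n^{-\omega-\tau_1/2}.$$

The first formula in (4.1) gives
$$|\theta_{n+1}|\le(1-c_1a_0n^{-\tau_0})|\theta_n|+n^{-\tau_0}(\rho_n^2+e_n^2)\Theta_n,\qquad\Theta_n\preceq1 .$$
Since $\tau_0<1$, we obtain $w_n\preceq n^{-\min(2\tau,\,2\omega+\tau_1)}$. After finitely many repetitions we reach $\omega=2\tau$, and hence $e_n/\rho_n\to0$ on $E$.

Finally, $(\theta_n/\rho_n^2,\psi_{2,n})$ is polynomially bounded on $E$. Proposition 4.6(b) shows that it tends to $(0,2)$. Thus $E$ has probability zero. ∎

## 5 The LQ Benchmark

The instability can also be seen in the example of Ren et al. (2026b, Section 6.1). There $dX_t=a_t(b\,dt+\sigma dW_t+\sigma_odB_t)$, with a mean-variance reward, $T=1$ and $\beta=0$. Their parameters are $\theta\in\mathbb R^3$ and $\psi\in\mathbb R^5$, and we need only two derivatives:
$$\frac{\partial J^\theta}{\partial\theta_2}=t-1,\qquad\frac{\partial q^{0,\psi}}{\partial\psi_4}=-e^{\psi_1}\big(\psi_5\bar h+\psi_4e^{\psi_2(1-t)}\big).$$
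The true values satisfy $\psi_4^*\ne0$ and $\psi_2^*=c:=b^2/(\sigma^2+\sigma_o^2)$. The test policies in their simulator have $\bar h=-\tilde\phi_4e^{\tilde\phi_2(1-t)}$. We read the additive constant of their $q^{0,\psi}$ with $+\frac\gamma2\psi_1$, as their formula for $q^{0,*}$ requires.

**Proposition 5.1.** *Let $0<c\le1$, which includes their value $c=1/8$. For every sufficiently small fixed window $[0,q]$, there is a nonempty open set of positive diagonal learning rates for which the true parameter is unstable for the mean dynamics (3.1).*

*Proof.* The proof of (3.2) uses only exactness and regularity, so that formula applies. Consider its principal submatrix on $(\theta_2,\psi_4)$, and put $s=1-t$. We have $\eta=-s$ and $f=-1$. As $q\to0$, $\bar h\to0$ uniformly, so $\zeta$ tends to a nonzero multiple of $e^{cs}$. The determinant thus tends to a positive multiple of
$$\frac12\int_0^1e^{2cs}ds-\int_0^1se^{cs}ds\int_0^1e^{cs}ds=\Big(\int_0^1e^{cs}ds\Big)\sum_{n\ge1}\frac{c^n}{n!}\Big(\frac14-\frac1{n+2}\Big).$$
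The series is at most $-\frac c{12}+\frac c4(e-\frac52)<0$. So the submatrix has a negative eigenvalue for small $q$.

Give $\theta_2$ and $\psi_4$ rate one, and the other parameters rate zero. Then $\alpha DF(z^*)$ has a positive eigenvalue. By continuity, an eigenvalue with positive real part persists for all nearby positive rates. ∎

Proposition 5.1 does not contradict the experiments of Ren et al. (2026b), which use particular learning rates. Its instability comes from a window far from the current policy. The instability in Theorem 4.2 persists for symmetric windows of any size.

We close with the limits of these results. Theorem 4.2 concerns the unprojected algorithms over a finite horizon, and it leaves open the cases excluded by its conditions on the windows. Theorem 3.4 does not decide the case of equality in the threshold. For the corrected test function (3.4), we have proved local stability of the mean dynamics under small perturbations, and global convergence remains open.
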